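# Max-Margin Apprenticeship Learning Attains Its Worst-Case Iteration Bound on MDPs with Logarithmically Many States

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many times the max-margin algorithm of Abbeel and Ng must call its reinforcement learning subroutine. With $k$ features and normalized accuracy $\epsilon$, about $k/\epsilon^2$ calls are known to suffice. We show that this is tight up to a constant, for every discount factor $\gamma\ge1/2$ and every small $\epsilon$ down to $2^{-\Omega(k)}$. The hard Markov decision process has only $O(\log(k/\epsilon))$ states. In it, the algorithm tries every other deterministic behavior before it finds the expert's. We then ask whether measuring the margin in a different norm helps. In stated ranges of the parameters, we determine the worst-case order for each $\ell_p$ norm with $1<p<\infty$, and we show that no norm improves on $T=(\log k)/\epsilon^2$ by more than a factor $O(\log^6T)$. For $\ell_1$ and $\ell_\infty$, no bound polynomial in $k$ and $1/\epsilon$ holds.

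## 1. Introduction

In apprenticeship learning, an agent watches an expert act in a Markov decision process (MDP) and tries to do as well on an unknown reward that is linear in $k$ known features. The max-margin algorithm (Abbeel & Ng, 2004) alternates between two steps. It finds the reward under which the expert beats all the policies seen so far by the largest margin, and then it computes an optimal policy for that reward. If values are normalized so that feature expectations lie in $[0,1]^k$, it reaches accuracy $\epsilon$ in $O(k/\epsilon^2)$ iterations. The original bound had an extra logarithm, which the Frank–Wolfe analysis removes (Zahavy et al., 2020).

There are good reasons to suspect that this bound is loose. Its proof uses only the progress of a single line search, whereas the algorithm reoptimizes over everything it has seen. The algorithm is an instance of the fully corrective Frank–Wolfe method, which converges linearly on every polytope, at a rate depending on the polytope (Lacoste-Julien & Jaggi, 2015). Moreover, a mixture of $k+1$ policies always matches the expert exactly. One might therefore expect a bound polynomial in $k$ and $\log(1/\epsilon)$, at least for small MDPs.

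The choice of norm offers a second route to improvement. Abbeel and Ng point out that they bound the true reward weights in $\ell_1$ but run the algorithm with an $\ell_2$ constraint. An $\ell_1$ constraint would match the assumption and would turn the margin problem into a linear program. Geometry is known to matter here: Syed and Schapire (2007) obtain $O((\log k)/\epsilon^2)$ iterations with multiplicative weights.

Earlier lower bounds leave both questions open. The usual argument shows that every accurate mixture has many components (Jaggi, 2013; Mirrokni et al., 2017), and so it cannot force more than $k+1$ iterations. The examples of Zhang et al. (2010) for cutting-plane training of SVMs, and of Grimmer and Liu (2026) for linear-oracle methods, also let the dimension grow with the iteration count. The zigzagging example of Canon and Cullum (1968) concerns the method without reoptimization.

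Slow examples are known for several related methods. De Loera et al. (2017) prove that Wolfe's algorithm is exponential when it inserts the improving point of least norm, which need not be a best response. There are exponential examples for Kelley's method (see Nesterov, 2004) and for the double oracle algorithm (Zhang & Sandholm, 2024). Warmuth et al. (2007) give a lower bound linear in the dimension for the LP version of boosting.

In this paper we construct an MDP with $3n+4$ states that makes the max-margin algorithm count in binary for $2^{n-1}$ iterations. The construction loses only a constant factor against the convergence proof, so the bound $k/\epsilon^2$ is attained with logarithmically many states. It uses only a local property of the norm. This lets us obtain matching bounds for $\ell_p$ margins, and a nearly matching bound for the best norm of all. The required ranges of $k$, $\epsilon$ and $p$ are given in Section 4.

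## 2. Preliminaries

We consider finite MDPs with discount factor $\gamma$ and features $\phi:S\to[0,1]^k$. The true reward is $w^*\cdot\phi$, with $\|w^*\|_1\le1$. The normalized feature expectations of a policy $\pi$ are

$$\mu(\pi)=(1-\gamma)\,E\Big[\sum_{t\ge0}\gamma^t\phi(s_t)\,\Big|\,\pi\Big]\in[0,1]^k,$$

and its value is $w^*\cdot\mu(\pi)$. An accuracy $\epsilon'$ in the units of Abbeel and Ng corresponds to $\epsilon=(1-\gamma)\epsilon'$ in ours.

The learner knows the expert's feature expectations $\mu_E$. We call

$$v(\pi)=\mu_E-\mu(\pi)$$

the **deficit** of $\pi$. A policy that is optimal for the reward $w\cdot\phi$ minimizes $w\cdot v(\pi)$. This minimum is at most zero, because the expert's deficit is zero.

We write $e_j$ for a coordinate vector and $\mathbf 1_B$ for the indicator vector of a set $B$. For a real number $x$, put $x^+=\max(x,0)$ and $x^-=\max(-x,0)$. The exponents $p$ and $q$ always satisfy $1/p+1/q=1$.

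## 3. Algorithm

Let $N$ be a norm on $\mathbb R^k$. The **max-margin algorithm with norm $N$** starts from a policy $\pi^{(0)}$ and repeats the following for $i=1,2,\dots$

1. Compute $t^{(i)}=\max_{N(w)\le1}\min_{j<i}w\cdot v(\pi^{(j)})$, together with a maximizer $w^{(i)}$.
2. Stop if $t^{(i)}\le\epsilon$.
3. Call a planner, which returns a deterministic optimal policy $\pi^{(i)}$ for the reward $w^{(i)}\cdot\phi$.

All computations are exact, and ties may be broken arbitrarily. The original algorithm has $N=\|\cdot\|_2$.

By the minimax theorem, $t^{(i)}$ is the distance, in the dual norm, from the origin to the convex hull of the deficits found so far. Suppose that $N\le\|\cdot\|_1$, as holds for every $\ell_p$ norm. Then at termination some mixture of the policies is within $\epsilon$ of the expert for every allowed $w^*$.

### 3.1. The projection method

Abbeel and Ng also give a cheaper variant. It keeps one vector $\bar v$, initially $v(\pi^{(0)})$, and calls the planner with $w=\bar v$. It then replaces $\bar v$ by the point of least Euclidean norm on the line through $\bar v$ and the new deficit. It stops when $\|\bar v\|_2\le\epsilon$.

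## 4. Theoretical results

Our lower bounds concern the quality of the policies found, so they do not depend on the stopping test. We say that an MDP with an expert **stalls** the algorithm for $m$ iterations if the following hold.

- The true reward is a single feature, and the expert is optimal for it.
- The expert's trajectory is deterministic, so one demonstration determines $\mu_E$.
- For at least 99% of the deterministic initial policies, and however ties are broken, each of the first $\lfloor m\rfloor$ policies generated has value at least $2\epsilon$ below the expert's.

No selection or mixture of these policies is then within $\epsilon$ of the expert.

Throughout, $\gamma\in[1/2,1)$ is arbitrary and $0<\epsilon\le\epsilon_0$, where $\epsilon_0\le10^{-4}$ is a sufficiently small absolute constant. Define

$$T_p=\begin{cases}(q-1)\,k^{2/q}/\epsilon^2,&1<p\le2,\\[2pt] k^{p-1}/\epsilon^p,&2\le p<\infty.\end{cases}$$

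**Theorem 1.** *Let $N=\|\cdot\|_p$ with $1<p<\infty$.*

*(a) On every MDP, the algorithm stops within $O(T_p)$ iterations.*

*(b) Suppose that $T_p\le2^{k/16}$ and, if $p<2$, that $\log_2q\le\epsilon^{-1/5}$. Then some MDP with $k$ features and $O(\log T_p)$ states and actions stalls the algorithm for $\Omega(T_p)$ iterations.*

*The constants are absolute for $p\le2$, and depend only on $p$ for $p>2$.*

Part (a) is the known rate of greedy convex approximation (Donahue et al., 1997). Part (b) is our contribution. For $p=2$, in the original units, it shows that the worst case in this range is

$$\Theta\!\left(\frac{k}{(1-\gamma)^2\epsilon'^2}\right).$$

For $k\ge3$, the choice $q=2\ln k$ gives $O((\log k)/\epsilon^2)$ iterations. The next theorem shows that no norm does much better.

**Theorem 2.** *Let $k\ge16$ and $T=(\log_2k)/\epsilon^2$. Suppose that $\log_2T\le\min\{\sqrt k,\ \epsilon^{-1/4}\}$. For every norm $N$ on $\mathbb R^k$, some MDP with $k$ features and $O(\log T)$ states and actions stalls the algorithm for $\Omega(T/\log^6T)$ iterations. The constants do not depend on $N$.*

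The two $\ell_p$ norms that make step 1 a linear program are far worse. At exponentially small accuracy, a single MDP also defeats all the usual norms at once.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that, in each case below with $n\ge1$, some MDP with $3n+4$ states and $O(n)$ actions stalls the algorithm for $2^{n-1}$ iterations.*

*(a) $N=\|\cdot\|_1$ and $n=\lfloor c_0\min\{k,\epsilon^{-1/2}\}\rfloor$.*

*(b) $N=\|\cdot\|_\infty$ and $n=\lfloor c_0\min\{k,\sqrt{k/\epsilon}\}\rfloor$.*

*(c) $k=n+1$ and $\epsilon\le2^{-n-24}$. Here one MDP works for all norms with $\|\cdot\|_\infty\le N\le\|\cdot\|_1$, even if the algorithm adaptively picks a new such norm in each iteration.*

For example, when $\epsilon=k^{-2}$ the $\ell_2$ version needs $O(k^5)$ iterations, while the $\ell_1$ version can need $2^{\Omega(k)}$.

In the experiments of Abbeel and Ng, the projection method converged slightly faster than the max-margin method. In the worst case, the gap can be as large as Theorem 1(a) permits.

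**Theorem 4.** *Suppose that $k/\epsilon^2\le2^{k/16}$. Some MDP with $k$ features and $O(\log(k/\epsilon))$ states and actions stalls the $\ell_2$ max-margin algorithm for $\Omega(k/\epsilon^2)$ iterations. On the same MDP, and from the same initial policies, the projection method matches the expert exactly after four planner calls.*

Section 5 describes the MDP, and Appendix A proves the four theorems.

## 5. The hard MDP

### 5.1. Construction

The construction takes as input linearly independent vectors $g,a_1,\dots,a_n\in\mathbb R^k$ and positive numbers $\ell_1,\dots,\ell_n$ satisfying

$$\|g\|_\infty+\sum_j\|a_j\|_\infty\le\frac1{100},\qquad g\cdot e_1\ge2\epsilon,\qquad a_j\cdot e_1=0,\tag{1}$$

$$\sum_{j=1}^n2^{n-j}\ell_j\le\frac1{80}.\tag{2}$$

Put $b_j=50\|a_j\|_\infty$ for $j<n$, and $b_n=1-\sum_{j<n}b_j\ge1/2$. Then $\|a_j\|_\infty/b_j\le1/50$ for every $j$. Set

$$K_j=2/b_j,\qquad \eta=\tfrac14\min_jb_j,\qquad\rho=1+\eta .$$

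We have $K_j\ge2$, $K_n\le4$ and $\sum_j1/K_j=1/2$. Since $\eta\le1/(4n)$, we also have $\rho^n<4/3$.

Define $c\in\mathbb R^n$ by $A_0=0$ and

$$c_j=\rho A_{j-1}+3\ell_j,\qquad A_j=A_{j-1}+c_j+2\ell_j.\tag{3}$$

Then $A_j=(2+\eta)A_{j-1}+5\ell_j$, so (2) gives

$$\sum_j(c_j+2\ell_j)=A_n\le 5e^{1/8}/80<1/8.\tag{4}$$

Finally, let $h_j=0$ for $j<n$ and $h_n=2$, and put

$$v_0=g-\sum_jc_ja_j,\qquad v_j=v_0+K_j(a_j+h_jg)\quad(1\le j\le n).$$

The MDP has a start state, $n$ *switch* states, and some absorbing states. Each absorbing state carries a label $\psi\in\mathbb R^k$ and has features $\frac12\mathbf 1-\psi$. All other states have features $\frac12\mathbf 1$. The actions at the start state are as follows.

| Action | Result |
|---|---|
| expert | absorb with label $0$ |
| default | absorb with label $v_0/\gamma$ |
| guard $j$, for $1\le j\le n$ | absorb with label $v_j/\gamma$ |
| counter | absorb with label $2v_0/\gamma$ with probability $1/2$; move to switch $j$ with probability $b_j/2$ |

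Each switch $j<n$ can be set *off* or *on*. Switch $n$ is always on.

- *Off* absorbs with label $0$.
- *On* moves to each switch $l>j$ with probability $\eta b_l/(\gamma b_j)$. With the remaining probability $r_j\ge1/2$, it absorbs with label $2a_j/(\gamma^2b_jr_j)$.

By (1), $\|v_j\|_\infty\le0.13$ for $0\le j\le n$, and the switch labels have sup norm at most $0.32$. Hence all features lie in $[0,1]$. There are $3n+4$ states.

We use $100(n+3)$ actions. Surplus actions act as *default* at the start, as *off* at switches $j<n$, and as *on* at switch $n$. Thus at least 99% of the deterministic policies play the default. The expert plays *expert*, and the true weight vector is $w^*=e_1$.

### 5.2. The available deficits

We have $\mu_E=\frac12\mathbf 1$. The deficit of a policy is therefore $E[\gamma^\tau\psi]$, where $\tau$ is the absorption time and $\psi$ is the label reached. In particular, the default has deficit $v_0$ and guard $j$ has deficit $v_j$.

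A counter policy is described by the set $Z\ni n$ of switches that are on. Let $U_j$ be $\gamma b_j/2$ times the value of $E[\gamma^\tau\psi]$ when starting from switch $j$. The transition rules give

$$U_j=0\quad(j\notin Z),\qquad U_j=a_j+\eta\sum_{l>j}U_l\quad(j\in Z),$$

and the deficit of the policy is $v_0+\sum_jU_j$.

Consequently a weight vector $w$ matters only through

$$y=g\cdot w,\qquad x_j=a_j\cdot w .$$

Define linear forms by $G^Z_{n+1}=0$ and

$$G^Z_j(x)=\begin{cases}G^Z_{j+1}(x),&j\notin Z,\\ x_j+\rho\,G^Z_{j+1}(x),&j\in Z.\end{cases}\tag{5}$$

We call $w\cdot v(\pi)$ the *score* of $\pi$. The planner minimizes the score, and the possible scores are:

| Policy | Score |
|---|---|
| expert | $0$ |
| default | $y-c\cdot x$ |
| guard $j$ | $y-c\cdot x+K_j(x_j+h_jy)$ |
| counter $Z$ | $y-c\cdot x+G^Z_1(x)$ |

At $w=w^*$ we have $x=0$ and $y\ge2\epsilon$. So **every policy in the last three rows is at least $2\epsilon$ worse than the expert.**

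Order the sets $Z$ by the integer $\sum_{i\notin Z}2^{i-1}$. We will show that the algorithm first collects the guards and then visits all the sets $Z$ in this order. For $n=3$, with $y$ scaled to $1$, the second phase runs as follows.

| Weights $x$ | Planner's answer $Z$ |
|---|---|
| $(0,0,-2)$ | $\{1,2,3\}$ |
| $(2\rho^2,0,-2)$ | $\{2,3\}$ |
| $(0,2\rho,-2)$ | $\{1,3\}$ |
| $(2\rho,2\rho,-2)$ | $\{3\}$ |

Two ingredients are borrowed. When $\rho=1$, the inequalities $G_1^Z\ge0$ are rescaled versions of those that describe lexicographic segments of the cube (Laurent & Sassano, 1992; Conforti et al., 2021). Taking $\rho>1$ deforms the cube of policies, in the manner of Klee and Minty (1972). Here the deformation makes each counter answer the unique best response.

## 6. Discussion and Conclusions

The $k/\epsilon^2$ bound for max-margin apprenticeship learning is sharp down to exponentially small accuracy, even with an optimal expert, exact feature expectations and logarithmically many states. A different norm can replace $k$ by $\log k$. In the range of Theorem 2, no norm can lower the exponent of $1/\epsilon$. Using the $\ell_1$ norm from the assumption on the reward loses polynomial convergence altogether.

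These results concern the algorithm. The instances themselves are easy for linear programming over occupancy measures (Syed et al., 2008). They depend on $\epsilon$ and assume exact computations, and the example in Theorem 4 is tuned to favor the projection method. We make no claim about typical MDPs. It remains open whether the factor $\log^6T$ in Theorem 2 can be removed.

## References

Abbeel, P., & Ng, A. Y. (2004). Apprenticeship learning via inverse reinforcement learning. *Proc. ICML.*

Canon, M. D., & Cullum, C. D. (1968). A tight upper bound on the rate of convergence of the Frank–Wolfe algorithm. *SIAM J. Control, 6.*

Conforti, M., De Santis, M., Di Summa, M., & Rinaldi, F. (2021). Scanning integer points with lex-inequalities. *4OR, 19.*

De Loera, J., Haddock, J., & Rademacher, L. (2017). The minimum Euclidean-norm point in a convex polytope: Wolfe's combinatorial algorithm is exponential. arXiv:1710.02608.

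Donahue, M., Gurvits, L., Darken, C., & Sontag, E. (1997). Rates of convex approximation in non-Hilbert spaces. *Constructive Approximation, 13.*

Grimmer, B., & Liu, N. (2026). Lower bounds for linear minimization oracle methods optimizing over strongly convex sets. arXiv:2602.22608.

Jaggi, M. (2013). Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *Proc. ICML.*

Klee, V., & Minty, G. (1972). How good is the simplex algorithm? *Inequalities III.*

Lacoste-Julien, S., & Jaggi, M. (2015). On the global linear convergence of Frank–Wolfe optimization variants. *NIPS.*

Laurent, M., & Sassano, A. (1992). A characterization of knapsacks with the max-flow-min-cut property. *Operations Research Letters, 11.*

Mirrokni, V., Paes Leme, R., Vladu, A., & Wong, S. (2017). Tight bounds for approximate Carathéodory and beyond. *Proc. ICML.*

Nesterov, Y. (2004). *Introductory lectures on convex optimization.* Kluwer.

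Pisier, G. (1975). Martingales with values in uniformly convex spaces. *Israel J. Math., 20.*

Syed, U., Bowling, M., & Schapire, R. (2008). Apprenticeship learning using linear programming. *Proc. ICML.*

Syed, U., & Schapire, R. (2007). A game-theoretic approach to apprenticeship learning. *NIPS.*

Warmuth, M., Glocer, K., & Rätsch, G. (2007). Boosting algorithms for maximizing the soft margin. *NIPS.*

Zahavy, T., Cohen, A., Kaplan, H., & Mansour, Y. (2020). Apprenticeship learning via Frank–Wolfe. *Proc. AAAI.*

Zhang, B. H., & Sandholm, T. (2024). Exponential lower bounds on the double oracle algorithm in zero-sum games. *Proc. IJCAI.*

Zhang, X., Saha, A., & Vishwanathan, S. V. N. (2010). Lower bounds on rate of convergence of cutting plane methods. *NIPS.*

## A. Proofs of Theorems

Fix data satisfying (1) and (2). For a norm $N$ and a constant $\kappa>0$, define

$$\nu(y,x)=\kappa\min\{N(w):\ g\cdot w=y,\ \ a_j\cdot w=x_j\text{ for all }j\},\qquad F(x)=\nu(1,x).$$

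By linear independence, $\nu$ is a norm on $\mathbb R^{1+n}$, so $F$ is convex. We call $N$ **flat** if $\kappa$ can be chosen so that:

- $F\ge1$ on $\mathbb R^n$, and
- at every point of $[-7,7]^n$, the function $F$ has a subgradient $\xi$ with $|\xi_j|\le\ell_j$ for all $j$.

The following lemma describes the run of the algorithm. The lower bounds then reduce to checking flatness.

**Lemma 5.** *Start the algorithm from the default policy in the MDP of Section 5, and use a flat norm in each iteration. The first $n$ planner calls return the $n$ guards in some order. The next $2^{n-1}$ calls return all the counter policies, in the order of Section 5.2.*

**Proof.** Let $M(y,x)$ be the least score among the policies found so far. It is concave and positively homogeneous. Until the expert is found, $M(1,0)=1$. Step 1 therefore selects a pair $(y,x)$ that maximizes $M/\nu$, and the maximum is positive.

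*Phase 1: the guards.* Suppose that the known policies are the default and the guards in a proper subset $J$ of $\{1,\dots,n\}$. Let $(y,x)$ maximize $M/\nu$, and put

$$V=\max_{1\le j\le n}\{-K_j(x_j+h_jy)\},\qquad X=\sum_jx_j^- .$$

Since $x_j^-\le h_jy^++V^+/K_j$, we have

$$X\le2y^++V^+/2.\tag{6}$$

We claim that $V>8y^+$. Suppose not. If $y\le0$, then (6) gives $x\ge0$, so the default has score at most zero. This contradicts $M(y,x)>0$.

So we may rescale to $y=1$. Then $X\le6$, and by (4),

$$t:=M(1,x)/F(x)\le1+X/8<2 .$$

Choose $j\notin J$ and let $z=\min(x,0)-e_j$, with the minimum taken coordinatewise. Then $z\in[-7,0]^n$, and $x-z$ is nonnegative and nonzero. The quantity $\min\{0,\ K_i(x_i+h_i):i\in J\}$ is unchanged when $x$ is replaced by $z$. Using a subgradient of $F$ at $z$, we obtain

$$M(1,z)=M(1,x)+c\cdot(x-z),\qquad F(z)\le F(x)+\ell\cdot(x-z).$$

Since $c_i\ge3\ell_i>t\ell_i$ for every $i$, this gives $M(1,z)>tF(z)$. That contradicts maximality and proves the claim.

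By the claim and (6), $X<3V/4$. The coefficients of each form $G_1^Z$ lie in $[0,4/3]$, so $G_1^Z(x)>-V$. The best guard therefore has a strictly lower score than the default and every counter policy. Its score is

$$y-c\cdot x-V\le V/8+X/8-V<0,$$

so it also beats the expert. All known policies have positive scores, so the planner returns a new guard.

*Phase 2: the counter.* Suppose that the known policies are the default, all the guards, and exactly the counter policies preceding $Z$. Define $x^*$ by

$$x^*_j=-h_j\quad(j\in Z),\qquad x^*_i=-\rho\,G^Z_{i+1}(x^*)\quad(i\notin Z).$$

This is well defined because the forms $G^Z_j$ involve only coordinates in $Z$. From (5), $G^Z_j(x^*)\le-2$ for all $j\le n$, and $x_i^*\in[2,3]$ for $i\notin Z$. We will show that $(1,x^*)$ is the unique maximizing direction, and that the planner answers it with $Z$.

First we compute the margin at $(1,x^*)$. Every guard has $x_j^*+h_j\ge0$. Let $Z'$ precede $Z$, and let $i$ be the largest index at which they differ. Then $i\in Z'\setminus Z$, so

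$$G_i^{Z'}(x^*)=x_i^*+\rho\,G^Z_{i+1}(x^*)=0 .$$

The coordinates of $x^*$ below $i$ are nonnegative, so $G_1^{Z'}(x^*)\ge0$. Hence

$$M(1,x^*)=1-c\cdot x^*\in[5/8,\,5/4].$$

Put $t=M(1,x^*)/F(x^*)$, which lies in $(0,2)$.

Next we identify $n$ constraints that are tight at $x^*$. Define

$$L_j(x)=x_j+h_j\quad(j\in Z),\qquad L_i(x)=x_i+\rho\,G^Z_{i+1}(x)\quad(i\notin Z).$$

These affine functions vanish simultaneously at $x^*$ and nowhere else. For $i\notin Z$ we have $L_i=G_1^{Z_i}$, where $Z_i=\{i\}\cup\{j\in Z:j>i\}$. The set $Z_i$ precedes $Z$, so its policy is known. Let $P(x)=1-c\cdot x-M(1,x)$, which is nonnegative because the default is known. The scores of the policies $Z_i$ and of the guards give

$$L_j(x)\ge-P(x)\qquad\text{for all }j\text{ and }x.\tag{7}$$

Let $\xi$ be a subgradient of $F$ at $x^*$ with $|\xi_j|\le\ell_j$, and put $c'=c+t\xi$. By (3),

$$\rho A_{j-1}+\ell_j\le c_j'\le c_j+2\ell_j .$$

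Comparing coefficients shows that $c'\cdot(x-x^*)=\sum_j\lambda_jL_j(x)$, where

$$\lambda_i=c_i'\quad(i\notin Z),\qquad\lambda_j=c_j'-\rho S_j\quad(j\in Z),\qquad S_j=\sum_{i<j,\ i\notin Z}c_i'\,\rho^{|Z\cap(i,j)|}.$$

Here $S_1=0$, and $S_{j+1}$ equals either $\rho S_j$ or $S_j+c'_j$. By induction and (3), $S_j\le A_{j-1}$. Thus $0<\lambda_j\le c_j'$ for every $j$, and $\sum_j\lambda_j<1/8$ by (4).

The subgradient inequality now yields

$$M(1,x)-tF(x)\le-P(x)-\sum_j\lambda_jL_j(x).$$

If $P(x)>0$, the right side is negative by (7). If $P(x)=0$, then every $L_j(x)$ is nonnegative, and the right side is negative unless $x=x^*$. So on the half-space $y>0$, the function $M-t\nu$ is nonnegative only on the ray through $(1,x^*)$.

Now let $u\ne0$ be any point with $(M-t\nu)(u)\ge0$. By concavity and homogeneity, $M-t\nu$ is also nonnegative at $(1,x^*)+su$ for all $s>0$. Taking $s$ small shows that $u$ is a multiple of $(1,x^*)$. A negative multiple would give the default a negative score. Hence $(1,x^*)$ is the unique maximizing direction.

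Finally, minimize the score over counter policies by backward induction in (5). Both branches of (5) are strictly increasing in $G_{j+1}$. Suppose that the switches above $j<n$ agree with $Z$, and write $G=G_{j+1}^Z(x^*)<0$. Turning $j$ off gives $G$. Turning it on gives $\rho G<G$ if $j\in Z$, and $0>G$ if $j\notin Z$. So $Z$ is the unique best counter policy. Its score is at most $5/4-2<0$, while the expert, the default and the guards have nonnegative scores. The planner returns $Z$. □

By Lemma 5 and Section 5.2, the MDP stalls the algorithm for at least $2^{n-1}$ iterations whenever the norm is flat. Below, $C$ denotes an absolute constant and $C_p$ a constant depending only on $p$. If a prescribed choice leaves no $n\ge1$, the claimed number of iterations can be taken to be less than one, and there is nothing to prove.

**Proof of Theorem 1(a).** Let $u$ be the point of least $\ell_q$ norm in the convex hull of the first $i$ deficits, and suppose that $t^{(i)}=\|u\|_q>0$. Since $w^{(i)}\cdot u\ge\|u\|_q$ and $\|w^{(i)}\|_p\le1$, the vector $w^{(i)}$ is the gradient of $\|\cdot\|_q$ at $u$. The next deficit $v$ satisfies $w^{(i)}\cdot v\le0$ and $\|v\|_q\le k^{1/q}$. Also $(i+1)t^{(i+1)}\le\|iu+v\|_q$.

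For $q\ge2$, we use the standard fact that $\frac12\|\cdot\|_q^2$ is $(q-1)$-smooth with respect to $\|\cdot\|_q$. It gives

$$\|iu+v\|_q^2\le\|iu\|_q^2+(q-1)\|v\|_q^2 .$$

By induction $(i\,t^{(i)})^2\le i(q-1)k^{2/q}$, so the algorithm stops once $i\ge T_p$.

For $q<2$, we sum the scalar inequality $|a+b|^q\le|a|^q+q\,\mathrm{sgn}(a)|a|^{q-1}b+2|b|^q$ over the coordinates. It gives $\|iu+v\|_q^q\le\|iu\|_q^q+2k$. Hence $(i\,t^{(i)})^q\le2ik$, and the algorithm stops once $i\ge2^{p-1}T_p$. □

**Proof of Theorem 1(b).** We will choose $n\le\log_2T_p\le k/16$. Take disjoint blocks $B_1,\dots,B_n\subseteq\{2,\dots,k\}$ of even sizes

$$k_j=2\lceil k/(16j^2)\rceil\ge k/(8j^2).$$

Together they use at most $0.34k$ coordinates. Let $\alpha_j=10^{-4}/j^2$.

*The case $p\ge2$.* Take $g=2\epsilon e_1$ and $a_j=\alpha_j\mathbf 1_{B_j}$, which satisfy (1). With $\kappa=2\epsilon$,

$$F(x)=\Big(1+\sum_j|\sigma_jx_j|^p\Big)^{1/p},\qquad\sigma_j=\frac{2\epsilon}{\alpha_jk_j^{1/q}} .$$

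Thus $F\ge1$, and on $[-7,7]^n$ we have

$$|\partial_jF|\le7^{p-1}\sigma_j^p\le C_p\,j^{4p}/T_p=:\ell_j .$$

The series $\sum_j2^{-j}j^{4p}$ converges. So (2) holds for some $n$ with $2^n\le T_p$ and $2^n=\Omega(T_p)$, and Lemma 5 applies.

*The case $p<2$.* Let $B=\bigcup_jB_j$. Let $\chi_j$ equal $+1$ on half of $B_j$, $-1$ on the other half, and $0$ elsewhere. Take

$$g=2\epsilon\big(e_1+|B|^{-1/q}\mathbf 1_B\big),\qquad a_j=\alpha_j\chi_j,\qquad\kappa=2^{1/q}\cdot2\epsilon .$$

Condition (1) holds, and $F\ge1$ by Hölder's inequality.

Fix $x\in[-7,7]^n$. Let $w$ attain the minimum that defines $F(x)$, and put $z=2\epsilon w$, so that $F(x)=2^{1/q}\|z\|_p$. By strict convexity and symmetry, $z$ vanishes outside $\{1\}\cup B$ and is constant on each half-block. Write its two values on $B_j$ as $|B|^{-1/p}u_j$ and $|B|^{-1/p}u_j'$. Put $\omega_j=k_j/|B|$. The constraints become

$$z_1+\sum_j\omega_j\frac{u_j+u_j'}2=1,\qquad u_j-u_j'=s_jx_j,\qquad s_j:=\frac{4\epsilon|B|^{1/p}}{\alpha_jk_j},\tag{8}$$

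and the objective is $\|z\|_p^p=|z_1|^p+\sum_j\omega_j(|u_j|^p+|u_j'|^p)/2$.

Let $Y=k^{1/q}/\epsilon$. Then $s_j\le Cj^4/Y$. The assumption on $q$ gives $n\le\log_2T_p\le Y^{1/5}+2\log_2Y$. Since $Y\ge1/\epsilon_0$, a small enough $\epsilon_0$ ensures that $7s_j\le1/8$ for all $j\le n$.

Adding $\delta$ to both $u_j$ and $u'_j$, and subtracting $\omega_j\delta$ from $z_1$, preserves (8). With $\zeta(u)=\mathrm{sgn}(u)|u|^{p-1}$, stationarity therefore gives $\zeta(u_j)+\zeta(u_j')=2\zeta(z_1)$. As $\zeta$ is increasing, $z_1$ lies between $u_j$ and $u_j'$, and so it is within $1/8$ of both. The first constraint in (8) then gives $z_1\ge7/16$. Hence every $u_j$ and $u'_j$ exceeds $1/4$. On $[1/4,\infty)$ we have $\zeta'\le4(p-1)$.

Replacing $(u_j,u_j')$ by $(u_j+s_j\delta/2,\ u_j'-s_j\delta/2)$ gives a feasible point for $x+\delta e_j$. This bounds $F(x+\delta e_j)$ above by a differentiable function of $\delta$, with equality at $\delta=0$. So every subgradient $\xi$ of $F$ at $x$ satisfies

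$$\xi_j=2^{1/q}\|z\|_p^{1-p}\,\frac{\omega_js_j}4\big(\zeta(u_j)-\zeta(u_j')\big).$$

Because $\|z\|_p\ge2^{-1/q}$, the factor $2^{1/q}\|z\|_p^{1-p}$ is at most $2$. Using $p-1=1/(q-1)$, we conclude that

$$|\xi_j|\le14(p-1)s_j^2\le Cj^8/T_p=:\ell_j .$$

Again (2) holds for some $n$ with $2^n\le T_p$ and $2^n=\Omega(T_p)$, now with an absolute constant. Lemma 5 applies. □

**Proof of Theorem 2.** We look for a point at which $N$ has small second differences in $n$ directions. The search is a variational form of the usual martingale obstruction to uniform convexity (cf. Pisier, 1975).

Rescaling $N$ does not affect the policies generated. After rescaling and relabeling the coordinates, we may assume that $N(e_1)=\max_iN(e_i)=1$. Then $N\le\|\cdot\|_1$. Put

$$D=\lfloor\tfrac14\log_2k\rfloor,\qquad m=\Big\lfloor\frac{10^{-7}}{\epsilon\log_2^3T}\Big\rfloor .$$

The hypotheses give $D\ge1$, and $m\ge1$ if $\epsilon_0$ is small enough. Let $n$ be the largest integer with $2^n\le Dm^2/80$. Then $2^n=\Omega(T/\log^6T)$ and $n\le\log_2T\le\sqrt k$. Choose $n$ disjoint blocks of $2^D$ coordinates each in $\{2,\dots,k\}$.

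For a dyadic sub-block $I$ with $|I|\ge2$, let $\chi_I$ be $+1$ on its first half and $-1$ on its second half. A *position* in a block is one of the following.

- A dyadic sub-block $I$ of depth $d<D$, together with a multiple $\theta$ of $1/m$ in $(-1,1)$. It represents the probability vector $(\mathbf 1_I+\theta\chi_I)/|I|$ and has potential $d+\theta^2$.
- A single coordinate. It represents the point mass there and has potential $D$.

From a position of the first kind, the moves $\theta\mapsto\theta\pm1/m$ lead to other positions. Here we identify $\theta=\pm1$ with the corresponding half of $I$ at bias zero, which has the same vector and the same potential.

Given one position in each block, with vectors $u_j$ and potentials $\Phi_j$, let $W=e_1+\frac1{4n}\sum_ju_j$. Then $3/4\le N(W)\le5/4$. Choose the positions to maximize

$$N(W)-\frac1D\sum_j\Phi_j .$$

This quantity is at least $3/4$ when all potentials are zero. It is at most $1/4$ if any position is a single coordinate. So the maximizer consists of positions $(I_j,\theta_j)$ of the first kind. Put $\Delta_j=\chi_{I_j}/(4nm|I_j|)$. Comparing the maximizer with its two neighbors in block $j$ gives

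$$N(W+\Delta_j)+N(W-\Delta_j)-2N(W)\le\frac2{Dm^2}.\tag{9}$$

Choose $f$ with $f\cdot W=N(W)$ and $f\cdot z\le N(z)$ for all $z$. Then $\|f\|_\infty\le1$ and $f\cdot e_1\ge3/4-1/4=1/2$. The function $\mathcal E(z)=N(z)-f\cdot z$ is nonnegative and sublinear, and it vanishes at $W$. By (9), $\mathcal E(W\pm\Delta_j)\le2/(Dm^2)$.

With $\alpha=10^{-4}/n$, take

$$g=4\epsilon f,\qquad a_j=\alpha(\chi_{I_j}-\theta_j\mathbf 1_{I_j}),\qquad\ell_j=\frac1{Dm^2},\qquad\kappa=4\epsilon .$$

These vectors are linearly independent, and (1) and (2) hold. We have

$$F(x)=\min\{N(z):f\cdot z=1,\ \ a_j\cdot z=4\epsilon x_j\text{ for all }j\}\ge1 .$$

Note that $a_j\cdot W=0$, that $a_j\cdot\Delta_j=\alpha/(4nm)$, and that $a_j\cdot\Delta_i=0$ for $i\ne j$. For $x\in[-8,8]^n$, a feasible point is therefore $z=\beta W+\sum_j\beta_j\Delta_j$, where

$$\beta_j=16\epsilon nm\,x_j/\alpha,\qquad\beta=\Big(1-\sum_j\beta_j\,f\cdot\Delta_j\Big)\Big/N(W).$$

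By the choice of $m$, we have $\sum_j|\beta_j|\le128\cdot10^4\,\epsilon n^3m\le1/2$. Since $|f\cdot\Delta_j|\le1/4$, we also have $\beta\ge7/10$. Thus

$$z=\Big(\beta-\sum_j|\beta_j|\Big)W+\sum_j|\beta_j|\big(W+\mathrm{sgn}(\beta_j)\Delta_j\big)$$

has nonnegative coefficients, and sublinearity gives $\mathcal E(z)\le1/(Dm^2)$.

So $1\le F\le1+1/(Dm^2)$ on $[-8,8]^n$. Let $\xi$ be a subgradient of $F$ at a point $x\in[-7,7]^n$. The subgradient inequality at $x\pm e_j$ gives $|\xi_j|\le\ell_j$. The norm is flat, and Lemma 5 applies. □

**Proof of Theorem 3.** In all three cases we take $\kappa=2\epsilon$. In (a) and (b), put $\alpha=10^{-4}/n$ and $\ell_j=2^{-n}/80$. It then suffices to show that $F\ge1$ everywhere and $F=1$ on $[-7,7]^n$, since zero is then a subgradient on this box.

(a) Take $g=2\epsilon\mathbf 1$ and $a_j=\alpha(e_{2j}-e_{2j+1})$. Then $F(x)$ is the least $\ell_1$ norm of a vector $z$ with $\sum_iz_i=1$ and $z_{2j}-z_{2j+1}=2\epsilon x_j/\alpha$. This is at least $1$, with equality when a nonnegative solution exists. Such a solution exists on the whole box if $14\epsilon n/\alpha\le1$: put the required mass on one coordinate of each pair, and the rest on coordinate $1$. This inequality holds when $c_0$ is small.

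(b) Take $g=2\epsilon e_1$ and $a_j=\alpha\mathbf 1_{B_j}$, where the $B_j\subseteq\{2,\dots,k\}$ are disjoint blocks of size $k'=\lfloor(k-1)/n\rfloor$. Then

$$F(x)=\max\{1,\ 2\epsilon\|x\|_\infty/(\alpha k')\}.$$

This equals $1$ on the box if $14\epsilon\le\alpha k'$, which holds when $c_0$ is small.

(c) Take $g=2\epsilon e_1$, $a_j=10^{-4}j^{-2}e_{j+1}$ and $\ell_j=2\cdot10^4\epsilon j^2$. Since $\sum_jj^22^{-j}=6$, condition (2) holds for $\epsilon\le2^{-n-24}$. These data do not depend on $N$. We have

$$F(x)=N\Big(e_1+\sum_j\ell_jx_je_{j+1}\Big).$$

The bound $N\ge\|\cdot\|_\infty$ gives $F\ge1$. The bound $N\le\|\cdot\|_1$ makes $F$ Lipschitz with constant $\ell_j$ in the coordinate $x_j$. So every allowed norm is flat, and Lemma 5 permits a different one in each iteration. □

**Proof of Theorem 4.** Start with the instance of Theorem 1(b) for $p=2$. It has $n\ge1$ when $\epsilon_0$ is small. Choose two disjoint blocks of $k'=\lfloor k/4\rfloor\ge k/5$ unused coordinates. Their normalized indicator vectors span a plane orthogonal to $g$ and to all the $a_j$, which we identify with $\mathbb R^2$. Put $R=\sqrt{k'}/16$ and

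$$d_0=(1,1),\qquad d_1=(1,-4),\qquad d_2=(-1,-1),\qquad d_3=(-\tfrac25,\tfrac45).$$

Change the deficit of the default action to $Q_0$, and add three start actions with deficits $Q_1,Q_2,Q_3$, where

$$Q_i=v_0+Rd_i\quad(i=0,1,2),\qquad Q_3=g+2\sum_jc_ja_j+Rd_3 .$$

These vectors have sup norm at most $1/4$, so absorbing states with labels $Q_i/\gamma$ realize them.

Consider a weight vector $w=v_0+Ru$ with $u$ in the plane. The component of any deficit orthogonal to the plane has sup norm at most $1/4$. Its contribution to the score is therefore at most

$$k\|v_0\|_\infty/4\le5\cdot10^{-5}k<R^2/10$$

in absolute value. The planar contribution is zero for the expert, the guards and the counter policies. For $Q_i$ it is $R^2\,u\cdot d_i$, and the relevant products are:

| $u$ | $u\cdot d_0$ | $u\cdot d_1$ | $u\cdot d_2$ | $u\cdot d_3$ |
|---|---|---|---|---|
| $(1,1)$ | $2$ | $-3$ | $-2$ | $2/5$ |
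| $(1,0)$ | $1$ | $1$ | $-1$ | $-2/5$ |
| $(1/5,-2/5)$ | $-1/5$ | $9/5$ | $1/5$ | $-2/5$ |

In each row, the minimum is at least $1/5$ below zero and below every other entry. So the planner answers these three vectors with $Q_1$, $Q_2$ and $Q_3$, respectively.

Starting from $Q_0$, the projection method queries exactly these three vectors in turn. Write the third as $g+z$, where $z=-\sum_jc_ja_j+R(\frac15,-\frac25)$ is orthogonal to $g$. Then $Q_3=g-2z$, so the next iterate is $g=2\epsilon w^*$. The fourth call returns the expert's behavior, and the iterate becomes zero.

The max-margin algorithm makes the same first two queries, up to scale, and so it knows $Q_0,Q_1,Q_2$. Since $v_0=(Q_0+Q_2)/2$, the convex hull of its known deficits contains its own projection onto the orthogonal complement of the plane. This remains true as guards and counter policies are added. The least-norm point of the hull is thus the same as in the unmodified instance, and at that point $Q_0,Q_1,Q_2$ all have the score of the old default.

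It remains to check that $Q_3$, whose score is $y+2c\cdot x$, is not returned during the run described in Lemma 5. In Phase 1, this score exceeds that of the best guard by $3c\cdot x+V\ge V-3X/8>0$. In Phase 2, it is at least $1-4c_n>0$, while the best counter policy has a negative score. The algorithm therefore visits all $n$ guards and all $2^{n-1}=\Omega(k/\epsilon^2)$ counter policies. These policies, and also $Q_0,Q_1,Q_2$, are each at least $2\epsilon$ worse than the expert. □
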